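# Sharp Depth Limits for Gradient Norm Preservation in Orthogonal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Gould and Ajanthan showed that one layer with a random orthogonal weight matrix and a Gaussian-Poincaré normalized (GPN) activation asymptotically preserves the norms of its input and of a fixed error vector. We study the gradients that backpropagation actually computes in a network of width $d$ and depth $L$. For every Lipschitz GPN activation $\phi$, we give a necessary and sufficient condition on $L$ for a generic error signal to produce asymptotically equal gradient norms in all layers. For smooth nonlinear $\phi$ the condition is $L=o(d)$, $L=o(d^{1/3})$ or $\lambda^{2L}=o(d)$, according as the Gaussian average $\lambda=\mathbb E[z\phi(z)\phi'(z)]$ is below, equal to or above one. When $\lambda<1$, we also determine the gradient norms for an arbitrary loss. They follow an explicit profile to accuracy $\epsilon$, except with probability $C\exp(-c\epsilon^2d/L)$. At depth proportional to width, they deviate from this profile by a geometric Brownian motion.

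## 1 Introduction

A deep network is hard to train when its gradient has very different sizes in different layers. Proposed remedies include orthogonal initialization [Saxe et al., 2014], self-normalizing activations [Klambauer et al., 2017] and initialization at the edge of chaos [Poole et al., 2016; Schoenholz et al., 2017].

Lu et al. [2020] combined Haar orthogonal weights with activations satisfying $\mathbb E\phi(z)^2=\mathbb E\phi'(z)^2=1$ for a standard Gaussian $z$. Their two norm-preservation theorems concern a single layer as $d\to\infty$, with $\phi$ and $\phi'$ Lipschitz. They leave two questions open. One is how many layers a given width can support. The other is what happens to the real backpropagated error, which depends on the weights, whereas the error vector in their backward theorem is fixed.

When depth grows with width, rigorous gradient laws are known for ReLU networks [Hanin and Nica, 2020]. For fixed non-homogeneous activations, the closest results we know are expansions in $1/d$ [Hanin, 2024; Guillen and Gerken, 2026; Caesar, 2026].

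We answer both questions, with three results. First, we find the exact range of depths at which gradient norms are preserved, for every Lipschitz GPN activation. Exactly five regimes occur. Second, we prove a non-asymptotic theorem for the whole backward pass that allows any loss function. Third, for $\lambda<1$ we find the law of the gradient norms at depth proportional to width, and their exponential rate at larger depths.

## 2 Theory

This section states the results. Their proofs are in the Appendix.

**Definition 1 (Neural Network).** Given $x_1\in\mathbb R^d$ and matrices $W_l\in\mathbb R^{d\times d}$, let
$$h_l=W_lx_l,\qquad x_{l+1}=\phi(h_l),\qquad l=1,\dots,L,$$
with $\phi$ acting on each coordinate. For a loss $E$ with error signal $g=\partial E/\partial x_{L+1}$, the backward pass is
$$y_L=D_Lg,\qquad y_l=D_lW_{l+1}^Ty_{l+1},\qquad D_l=\operatorname{diag}\phi'(h_l).$$

Write $|\cdot|$ for the Euclidean norm. Since $\partial E/\partial W_l=y_lx_l^T$, the quantities of interest are
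$$q_l=|x_l|^2/d,\qquad N_l=|y_l|^2,\qquad G_l=\|\partial E/\partial W_l\|_F^2=d\,q_lN_l .$$
We let $d\to\infty$ with $L=L(d)$ arbitrary. Limits of random variables are in probability unless stated otherwise.

**Definition 2 (Self-Normalization and Balance).** The networks are *bidirectionally self-normalizing* if
$$\max_{l\le L+1}|q_l-1|\to0\qquad\text{and}\qquad\max_{l\le L}\big|N_l/|g|^2-1\big|\to0 .$$
They have *balanced gradients* if $\max_lG_l/\min_lG_l\to1$, where the ratio is infinite if the minimum is zero.

The first notion is the asymptotic form of the definition of Lu et al. [2020]. It implies the second.

### 2.1 Constraints on Weight Matrices and Error Signals

The weight matrices will be independent and Haar distributed on the orthogonal group. The forward pass reveals the action of $W_l$ on a single vector. Hence $W_l^T$ sends the component of $y_l$ along $h_l$ to a multiple of $x_l$, and rotates the remainder at random. The backward pass therefore depends on the *alignment*
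$$a=\frac{\langle y_L,h_L\rangle}{|y_L|\,|h_L|}\in[-1,1].$$
The following condition makes the alignment negligible.

**Definition 3 (Generic Error Signal).** A nonzero $g$ is *generic* if $(x_1,g)$ is independent of the weights, $\|g\|_\infty/|g|\to0$, and $\sum_ig_i/|g|$ is bounded in probability.

An independent standard Gaussian vector, as used in the experiments of Lu et al., is generic. Section 3.2 shows that the last requirement cannot simply be dropped.

### 2.2 Constraints on Activation Functions

For Lipschitz $\phi$, let $\phi'$ be a fixed bounded Borel version of its almost-everywhere derivative. Expectations of functions are taken at $z\sim\mathcal N(0,1)$.

**Definition 4 (Gaussian-Poincaré Normalization [Lu et al., 2020]).** The function $\phi$ is GPN if $\mathbb E\phi^2=\mathbb E\phi'^2=1$.

For a function $f$ of at most quadratic growth, put
$$m_f(q)=\mathbb Ef(\sqrt q\,z),\qquad \mathcal V(f)=\operatorname{Var}f(z)-2m_f'(1)^2 .$$
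Thus $\mathcal V(f)$ is the squared Gaussian $L^2$ distance from $f$ to the span of $1$ and $t^2$. To a GPN function we attach the constants
$$\lambda=\mathbb E[z\phi\phi'],\quad \rho=m'_{\phi'^2}(1),\quad \kappa=\mathbb E[\phi^2\phi'^2],\quad \nu=\operatorname{Var}(\phi'^2),\quad \sigma^2=\mathcal V(\phi^2).$$
Call $\phi$ *homogeneous* if $\phi(st)=s\phi(t)$ for all $s>0$. Such a function has $\lambda=1$.

**Proposition 1 (Rigidity).** *Let $\phi$ be Lipschitz and GPN.*

1. *We have $\lambda=m'_{\phi^2}(1)\ge-1/2$.*
2. *We have $2\rho=\lambda^2-1+\mathbb E(z\phi'-\lambda\phi)^2$. In particular, if $\lambda\ge1$ and $\phi$ is not homogeneous, then $\rho>\lambda-1$.*
3. *Unless $\phi(t)$ is $\pm t$ or $\pm|t|$, we have $\kappa>\lambda^2$ and $\sigma>0$.*

If $\nu=0$ then $\kappa=1$. Part 3 therefore shows that every Lipschitz GPN function belongs to exactly one row of Table 1.

| Class | Activation | Depth condition |
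|---|---|---|
| I | $\lambda>1$ | $\lambda^{2L}=o(d)$ |
| II | $\lambda=1$, not homogeneous | $L=o(d^{1/3})$ |
| III | $\nu>0$, and either $\lambda<1$ or homogeneous | $L=o(d)$ |
| IV | $\nu=0$ and $\lambda<1$ | $\log L=o(d)$ |
| V | $\pm t$ or $\pm\lvert t\rvert$ | none |

*Table 1: The five depth regimes. Nonlinear $C^1$ functions occur only in classes I–III.*

### 2.3 Norm-Preservation Theorems

**Assumptions.**

1. *The matrices $W_1,\dots,W_L$ are independent Haar orthogonal matrices. They are independent of the data, meaning $x_1$ together with any auxiliary variables such as labels.*
2. *The function $\phi$ is Lipschitz and GPN, and does not depend on $d$.*
3. *The error signal $g$ is a measurable function of the data and of $h_1,\dots,h_L$.*

**Theorem 1 (Sharp Depth Limits).** *Suppose that $|x_1|^2=d$ and $g$ is generic. The following are equivalent.*

*(a) The networks are bidirectionally self-normalizing.*

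*(b) The networks have balanced gradients.*

*(c) The depth satisfies the condition of Table 1 for the class of $\phi$.*

*The implication (b)$\Rightarrow$(c) holds without the assumption that $g$ is generic.*

In particular, no smooth nonlinear GPN activation keeps gradients balanced at depth proportional to width. In class II one might hope to improve the exponent $1/3$ by making more derivatives of $m_{\phi^2}(q)-q$ vanish at $q=1$. The theorem rules this out. By Proposition 1, the backward gain in this class always responds at first order to fluctuations of the forward norm.

For general losses, define the profile
$$P_j(a)=1+(\kappa-1)\,a^2\sum_{i=0}^{j-1}\lambda^{2i}.$$

**Theorem 2 (Norm-Preservation for Arbitrary Losses).** *There are $c,C>0$ such that, for every $\epsilon\in(0,1)$, the inequalities*
$$|q_l-1|\le\epsilon\quad(l\le L+1),\qquad |N_l-P_{L-l}(a)N_L|\le\epsilon N_L\quad(l\le L)$$
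*hold simultaneously, except with probability at most*
$$\mathbb P\{|q_1-1|>c\epsilon\}+C\exp(-c\epsilon^2d/L).$$
*If $\lambda<1$, the constants depend only on $\phi$. Otherwise they depend on $\phi$ and $L$.*

When $\lambda<1$, the profile lies between $1$ and $(\kappa-\lambda^2)/(1-\lambda^2)>0$. So for $L=o(d)$ and normalized inputs, gradients neither vanish nor explode across layers, whatever the loss. By a union bound, width $C\epsilon^{-2}L\log(2n/p)$ suffices for the individual gradients of $n$ samples at once, with probability $1-p$. The case $L=1$, together with Lemma 4 below, contains both theorems of Lu et al. and requires no continuity of $\phi'$.

For $\lambda<1$, put
$$v=\frac{\sigma^2}{1-\lambda^2},\qquad \beta=\frac{\rho}{1-\lambda},\qquad \psi=\phi'^2+\beta\phi^2,$$
$$\mu=-\frac{3\nu}2+\frac{2\rho(\kappa-1)}{1-\lambda^2}+\Big(\frac v2-1\Big)\big(m_\psi''(1)-\rho^2\big),\qquad \Sigma^2=2\nu+\mathcal V(\psi).$$

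**Theorem 3 (Gradient Norms at Linear Depth and Beyond).** *Suppose that $\lambda<1$, $q_1\to1$ and $\mathbb P\{y_L\ne0\}\to1$. For $s\in[0,1]$, let $l(s)=L-\lfloor s(L-1)\rfloor$ and*
$$X(s)=\log\frac{G_{l(s)}}{P_{L-l(s)}(a)\,G_L}.$$

1. *If $L/d\to\tau_0\in(0,\infty)$, then $X$ converges in law in $D[0,1]$ to $\mu\tau_0s+\Sigma\sqrt{\tau_0}\,B_s$, where $B$ is a standard Brownian motion.*
2. *If $L/d\to\infty$ and $\log L=o(d)$, then $(d/L)\log(G_1/G_L)\to\mu$.*

Lu et al. measure the ratio of the largest to the smallest gradient norm. For generic $g$, part 1 gives its limit law: it is $e^{R/2}$, where $R$ is the range of the limiting process on $[0,1]$.

**Sketch of the proofs.** We condition on the entire forward pass. The backward pass then reduces to an exact recursion for two numbers, the norm of $y_l$ and its component along $h_l$. Both this component and the deviation $q_l-1$ are multiplied by about $\lambda$ per layer and receive noise of size $d^{-1/2}$. For $\lambda<1$ both recursions contract, and only a random walk with steps of size $d^{-1/2}$ accumulates. For $\lambda\ge1$, Proposition 1 shows that alignment can only increase the backward norm, and that the leading fluctuations of the gradient cannot cancel. This gives the converse in Theorem 1.

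## 3 Examples

All examples are analytic; we report no simulations.

### 3.1 Activation Functions

For smooth $\phi$, Gaussian integration by parts gives $\lambda=1+\mathbb E[\phi\phi'']$. Normalized Tanh is in class III, since $\mathbb E\tanh''=0$ and $\tanh\cdot\tanh''<0$ away from zero. The function $\sqrt2\max(t,0)$ is also in class III. The function $|t|-\sqrt{8/\pi}$ is GPN with $\lambda=1-4/\pi$, so it is in class IV.

Next let $f(t)=t\Phi(t)$ be GELU, where $\Phi$ is the Gaussian distribution function. With $u=1/(2\pi\sqrt3)$,
$$\mathbb Ef=\tfrac1{2\sqrt\pi},\quad \mathbb Ef^2=\tfrac13+u,\quad \mathbb Ef'^2=\tfrac13+\tfrac{4u}3,\quad \mathbb Ef''=\tfrac3{4\sqrt\pi},\quad \mathbb E[ff'']=\tfrac u3 .$$
So $(f+b)/(\mathbb Ef'^2)^{1/2}$ is GPN exactly when $b^2+b/\sqrt\pi=u/3$. The root $b\approx-0.614$ gives $\lambda\approx0.50$, and the root $b\approx0.050$ gives $\lambda\approx1.11$. Both functions satisfy the hypotheses of Lu et al. Yet the first supports any depth $o(d)$, and the second only logarithmic depth.

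Finally, normalize $(1-s)f+s\tanh$ using the larger root. Its constant $\lambda$ is continuous in $s\in[0,1]$ and crosses one. At a crossing we obtain a smooth nonlinear function in class II. All five classes are therefore nonempty.

### 3.2 Loss Functions

For $E=|x_{L+1}|^2/2$, Lemma 1 gives $a\to\lambda/\sqrt\kappa$ whenever $q_L\to1$. If $\lambda<1$ and $1\ll L\ll d$, Theorem 2 yields
$$G_1/G_L\to\frac{\kappa-\lambda^2}{\kappa(1-\lambda^2)}.$$
For normalized ReLU at fixed depth it yields $G_1/G_L\to(L+1)/2$.

For the fixed bounded vector $g=(1,\dots,1)$, we have $a\to\mathbb E[z\phi']$. For GELU with the positive root, this limit is nonzero and $\kappa>1$. Hence $G_1/G_2$ tends to a limit larger than one already at $L=2$. A one-layer theorem for fixed error vectors therefore cannot be iterated without a further hypothesis.

## 4 Discussion

The model, the GPN condition and the one-layer theorems are due to Lu et al. [2020]. The constant $\lambda$ is the slope of the variance map of signal propagation theory [Poole et al., 2016; Schoenholz et al., 2017]. Roberts et al. [2022] call it the parallel susceptibility and discuss marginal, half-stable fixed points. Its role in forward stability is therefore well known. Theorem 1 determines the finite-width thresholds for the gradients, with matching converses.

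Hanin and Nica [2020] proved a log-normal law for ReLU networks with independent weights at depth proportional to width. Kogler et al. [2026] proved limit theorems for the forward norm of Leaky ReLU networks at fixed width, including orthogonal ones. Both works rely on homogeneity, and the scale $d$ in the homogeneous part of class III is the one they suggest. For other activations, Hanin [2024] analyzes the coefficients of the $1/d$ expansion. Day et al. [2023] and Guillen and Gerken [2026] develop such expansions for orthogonal weights. Our estimates control the full random gradient while depth and width grow together.

The closest work to Theorem 3 is Caesar [2026]. Using a second-order expansion checked by simulation, it derives the drift and variance of the logarithmic gradient norm near a stable fixed point, for Gaussian and orthogonal weights. It identifies the same three contributions that appear here: averaging over neurons, fluctuation of the forward norm, and alignment. Theorem 3 proves this random-walk picture in the present model and adds the factor that depends on the loss.

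Conditioning on the directions revealed by earlier computations is a technique from approximate message passing [Bolthausen, 2014], used for Haar matrices by Rangan et al. [2019]. Yang [2019] used its Gaussian form to analyze dependence between the forward and backward passes at fixed depth. The comparison of spherical and Gaussian coordinates is classical [Diaconis and Freedman, 1987].

## 5 Conclusion

We have determined the depths at which orthogonal GPN networks have balanced gradients. For a smooth nonlinear activation, the additional condition $\mathbb E[z\phi\phi']<1$ is necessary and sufficient to reach the best possible range $L=o(d)$. It also prevents vanishing and exploding gradients in that range for every loss. The results concern per-sample gradients at initialization, and make no claim about the weights during training.

## Appendix A Proofs

**Notations.** Constants $c,C$ and implied constants depend only on $\phi$ and on fixed test functions, unless stated otherwise. We take $d$ large, and "w.h.p." means with probability tending to one. A generic $g$ is counted among the data.

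Let $H_2=t^2-1$ and $H_4=t^4-6t^2+3$. For Borel $f$ of polynomial growth, differentiating the Gaussian density shows that $m_f$ is smooth on $(0,\infty)$, with
$$qm_f'(q)=\tfrac12\mathbb E[f(\sqrt qz)H_2(z)],\qquad q^2m_f''(q)=\tfrac14\mathbb E[f(\sqrt qz)H_4(z)].\tag{1}$$

**Proof of Proposition 1.** Integration by parts gives $\lambda=\frac12\mathbb E[(z^2-1)\phi^2]$, which proves part 1.

By (1), $\mathbb E[z^2\phi'^2]=1+2\rho$. Expanding the square gives the identity in part 2. If $\lambda>1$, then $\rho\ge(\lambda^2-1)/2>\lambda-1$. If $\lambda=1$, then $\rho>0$ unless $t\phi'=\phi$ almost everywhere. In that case $\phi(t)/t$ is constant on each half-line, so $\phi$ is homogeneous.

For part 3, note that
$$\kappa-\lambda^2=\mathbb E(\phi\phi'-\lambda z)^2,\qquad \sigma^2=\mathbb E(\phi^2-1-\lambda H_2)^2 .$$
If either vanishes, then $\phi^2=1-\lambda+\lambda t^2$, which forces $0\le\lambda\le1$. Then $\phi^2\phi'^2=\lambda^2t^2\le\lambda\phi^2$, so $\phi'^2\le\lambda$ almost everywhere. The GPN condition gives $\lambda=1$, and hence $\phi^2=t^2$. ∎

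### A.1 Probabilistic Tools

**Lemma 1.** *Let $u$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, let $q\in[1/2,2]$, and let $f$ be Borel with $|f(t)|\le C(1+t^2)$. Put $f_i=f(\sqrt qu_i)$ and $\bar f=d^{-1}\sum_if_i$. Then*
$$\mathbb E\bar f=m_f(q)-q^2m_f''(q)/d+O(d^{-2}),\qquad \operatorname{Cov}(f_1,f_2)=O(1/d),$$
$$d\operatorname{Var}\bar f=\mathcal V(f)+O(|q-1|+1/d),\qquad \mathbb Ee^{t(\bar f-\mathbb E\bar f)}\le e^{Ct^2/d}\quad(t\in\mathbb R).$$

*Proof.* Let $p_n$ be the $\chi^2_n$ density. Relative to the standard Gaussian law on $\mathbb R^k$, the vector $(u_1,\dots,u_k)$ has density
$$r_k=\frac{p_{d-k}(d-s)}{p_d(d)}=\frac{(2/d)^{k/2}\Gamma(d/2)}{\Gamma((d-k)/2)}\Big(1-\frac sd\Big)_+^{(d-k-2)/2}e^{s/2},\qquad s=\sum_{i\le k}u_i^2 .$$
Stirling's formula gives $\sup p_n\le C/\sqrt n$ and $p_d(d)\ge c/\sqrt d$. So $r_k\le C$ for $k\le2d/3$.

Split the coordinates into two halves and apply Bernstein's inequality to each half under the Gaussian law. This gives
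$$\mathbb P\{|\bar f-m_f(q)|\ge t\}\le Ce^{-cd\min(t,t^2)}.$$
Since $|\bar f|\le C$, we may replace $\min(t,t^2)$ by $t^2$. The moment generating function bound follows by centering.

For $k\in\{1,2\}$, we have
$$r_k=1-\frac{s^2-2(k+2)s+k(k+2)}{4d}+O\Big(\frac{1+s^4}{d^2}\Big).$$
For $s\le\sqrt d$ this is Taylor's formula, since the prefactor equals $1-k(k+2)/(4d)+O(d^{-2})$. For $s>\sqrt d$ it follows from $r_k\le C$.

The polynomial in the numerator is $H_4(u_1)$ for $k=1$. For $k=2$ it is $H_4(u_1)+H_4(u_2)+2H_2(u_1)H_2(u_2)$. Now (1) gives the mean, as well as
$$\operatorname{Cov}(f_1,f_2)=-2q^2m_f'(q)^2/d+O(d^{-2}).$$
Thus $d\operatorname{Var}\bar f=m_{f^2}(q)-m_f(q)^2-2q^2m_f'(q)^2+O(1/d)$, and the main term is smooth in $q$. ∎

Call an adapted sequence $(X_j)$ a *noise sequence* if
$$\mathbb E[e^{tX_j}\mid\text{past}]\le e^{Ct^2/d}\quad\text{for all real }t.$$
Its terms are martingale differences, with conditional $p$-th absolute moments $O(d^{-p/2})$ for each fixed $p$. Multiplying by bounded predictable factors gives another noise sequence.

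**Lemma 2.** *Let $(X_j)_{j\le n}$ be a noise sequence.*

1. *We have $\mathbb P\{\max_k|\sum_{j\le k}X_j|\ge t\}\le2e^{-cdt^2/n}$ and $\mathbb P\{\sum_jX_j^2\ge t^2\}\le2^ne^{-cdt^2}$.*
2. *If $\log n=o(d)$, then $\max_j|X_j|\to0$.*
3. *If $(u_j)$ is predictable and $\max_j|u_j|\to0$, then $\max_k|\sum_{j\le k}u_jX_j|=o_P(\sqrt{n/d})$.*
4. *If $n\to\infty$ and $\max_j|d\,\mathbb E[X_j^2\mid\mathrm{past}]-w|\to0$ for a constant $w$, then $\max_k|\sum_{j\le k}X_j^2-wk/d|=o_P(n/d)$.*

*Proof.* Part 1 follows from Doob's inequality for $\exp(t\sum X_j)$, and from Markov's inequality with $\mathbb E[e^{cdX_j^2}\mid\text{past}]\le2$. Part 2 is a union bound. For part 3, apply part 1 to $\epsilon^{-1}u_j\mathbf 1_{\{|u_j|\le\epsilon\}}X_j$ and let $\epsilon\to0$. For part 4, apply Doob's inequality to $\sum(X_j^2-\mathbb E[X_j^2\mid\text{past}])$, whose variance is $O(n/d^2)$. ∎

We also use two standard results.

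- A centered $C$-Lipschitz function $F$ of a uniform unit vector in dimension $d-1$ satisfies $\mathbb Ee^{tF}\le e^{C't^2/d}$ [Vershynin, 2018, Theorem 5.1.4].
- Suppose that the predictable quadratic variation of a martingale difference array converges in probability at each time to a continuous deterministic function, and that the sum of the fourth moments tends to zero. Then the partial-sum process converges in law to the continuous Gaussian martingale with that variance function [Jacod and Shiryaev, 2003, Theorem VIII.3.33].

### A.2 The Forward and Backward Recursions

Let $e$ be the first basis vector. Put $\hat x=x/|x|$, with $\hat0=e$. For each unit vector $w$, choose measurably an orthogonal matrix $R_w$ with $R_we=w$.

Since $\hat x_l$ depends only on the data and earlier layers, the matrices $W_lR_{\hat x_l}$ are independent Haar matrices, independent of the data. Decomposing each by its first column gives
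$$W_l=R_{\theta_l}\operatorname{diag}(1,U_l)R_{\hat x_l}^T .\tag{2}$$
Here the $\theta_l$ are uniform unit vectors, the $U_l$ are Haar orthogonal matrices of size $d-1$, and all of these and the data are independent.

We have $h_l=\sqrt{dq_l}\,\theta_l$, so the forward pass does not involve the $U_l$. Define
$$\mathcal F_l=\sigma(\text{data},\theta_1,\dots,\theta_l),\qquad \mathcal B_l=\sigma(\mathcal F_L,U_{l+1},\dots,U_L).$$
Then $x_{l+1}$ is $\mathcal F_l$-measurable and $y_l$ is $\mathcal B_l$-measurable.

Put $\delta_l=q_l-1$ and $\langle f\rangle_l=d^{-1}\sum_if(h_{l,i})$. Let $\tilde q_l$ be the point of $[1/2,2]$ nearest to $q_l$. Define $\xi_l(f)$ as $d^{-1}\sum_if(\sqrt{d\tilde q_l}\,\theta_{l,i})$ minus its conditional mean given $\mathcal F_{l-1}$. By Lemma 1 this is a noise sequence, linear in $f$, and
$$d\,\mathbb E[\xi_l(f)^2\mid\mathcal F_{l-1}]=\mathcal V(f)+O(|\delta_l|+1/d).\tag{3}$$
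Whenever $|\delta_l|\le1/2$, Lemma 1 also gives
$$\langle f\rangle_l=m_f(q_l)-q_l^2m_f''(q_l)/d+\xi_l(f)+O(d^{-2}).\tag{4}$$
Abbreviate $\xi_l=\xi_l(\phi^2)$ and $\eta_l=\xi_l(\phi'^2)$. For $|\delta_l|\le1/2$, taking $f=\phi^2$ yields
$$\delta_{l+1}=\lambda\delta_l+\xi_l+O(\delta_l^2+1/d).\tag{5}$$

Let $\zeta_l$ be the maximum of $|\xi_l(f)|$ over the six functions
$$\phi^2,\quad\phi'^2,\quad\phi'^4,\quad t\phi\phi',\quad\phi^2\phi'^2,\quad t^2\phi'^2,$$
and put $\Delta_l=|\delta_l|+\zeta_l+1/d$. Define the bounded, $\mathcal F_l$-measurable coefficients
$$\lambda_l=\langle D_l\theta_l,\hat x_{l+1}\rangle,\qquad \kappa_l=|D_l\hat x_{l+1}|^2,\qquad \chi_l=\frac{\operatorname{tr}D_l^2-\kappa_l}{d-1}.$$
If $\Delta_l\le c$, then $\lambda_l=\langle t\phi\phi'\rangle_l/\sqrt{q_lq_{l+1}}$ and $\kappa_l=\langle\phi^2\phi'^2\rangle_l/q_{l+1}$. In that case (4) gives
$$\lambda_l=\lambda+O(\Delta_l),\qquad \kappa_l=\kappa+O(\Delta_l),\qquad \log\chi_l=\rho\delta_l+\eta_l+O(\Delta_l^2+1/d).\tag{6}$$

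Finally, let $A_l=\langle y_l,\theta_l\rangle$ and $a_l=A_l/\sqrt{N_l}$, with $a_l=0$ if $N_l=0$. Then $a=a_L$, which also defines $a$ in degenerate cases.

**Lemma 3.** *There are noise sequences $\alpha_l$ and $\omega_l$, indexed by $l=L-1,\dots,1$ and adapted to $(\mathcal B_l)$, such that*
$$N_l=N_{l+1}\big(\chi_l+(\kappa_l-\chi_l)a_{l+1}^2+\omega_l\big),\qquad A_l=\lambda_lA_{l+1}+\sqrt{N_{l+1}}\,\alpha_l .\tag{7}$$
*If $\Delta_l\le c$ and $N_{l+1}>0$, then, up to errors $O(\Delta_l+a_{l+1}^2)$,*
$$d\,\mathbb E[\alpha_l^2\mid\mathcal B_{l+1}]=1+2\rho-\lambda^2,\qquad d\,\mathbb E[\omega_l^2\mid\mathcal B_{l+1}]=2\nu .\tag{8}$$

*Proof.* If $N_{l+1}=0$, take $\alpha_l=\omega_l=0$. Otherwise write $D=D_l$, $x=\hat x_{l+1}$ and $b=a_{l+1}$. By (2), conditionally on $\mathcal B_{l+1}$,
$$W_{l+1}^Ty_{l+1}=\sqrt{N_{l+1}}\big(bx+\sqrt{1-b^2}\,u\big),$$
where $u$ is uniform on the unit sphere of $x^\perp$. So (7) holds with
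$$\alpha_l=\sqrt{1-b^2}\langle D\theta_l,u\rangle,\qquad \omega_l=2b\sqrt{1-b^2}\langle D^2x,u\rangle+(1-b^2)(|Du|^2-\chi_l).$$
Both are centered $C$-Lipschitz functions of $u$, so they form noise sequences.

The conditional variance of $\alpha_l$ is $(1-b^2)(|D\theta_l|^2-\lambda_l^2)/(d-1)$. Here $|D\theta_l|^2=\langle t^2\phi'^2\rangle_l/q_l=1+2\rho+O(\Delta_l)$.

The two terms of $\omega_l$ are uncorrelated by parity, and the first has variance $O(b^2/d)$. Let $M$ be the compression of $D^2$ to $x^\perp$. Then
$$\operatorname{Var}|Du|^2=\frac2{d+1}\Big(\frac{\operatorname{tr}M^2}{d-1}-\chi_l^2\Big),\qquad \operatorname{tr}M^2=d\langle\phi'^4\rangle_l+O(1).$$
This proves (8). ∎

Put $\Pi_l=\prod_{j=l}^{L-1}\chi_j$. When these products are positive, summing (7) gives
$$\frac{N_l}{\Pi_l}=N_L+\sum_{j=l}^{L-1}\frac{(\kappa_j-\chi_j)A_{j+1}^2+N_{j+1}\omega_j}{\Pi_j}.\tag{9}$$

**Lemma 4.** *Suppose that $g$ is part of the data. On $\{|\delta_L|\le1/2\}$,*
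$$\mathbb E[(N_L-|g|^2)^2\mid\mathcal F_{L-1}]\le C\|g\|_\infty^2|g|^2+C(\delta_L^2+1/d)|g|^4,$$
$$\mathbb E[A_L^2\mid\mathcal F_{L-1}]\le \frac Cd\Big(|g|^2+\Big(\sum_ig_i\Big)^2\Big).$$
*In particular, if $g$ is generic and $q_L\to1$, then $N_L/|g|^2\to1$ and $a=O_P(d^{-1/2})$.*

*Proof.* The first bound follows from $N_L=\sum_ig_i^2\phi'(h_{L,i})^2$ and the mean and covariance in Lemma 1.

For the second, write $A_L=(dq_L)^{-1/2}\sum_ig_if_i$ with $f_i=h_{L,i}\phi'(h_{L,i})$. By exchangeability, the conditional second moment of the sum is
$$|g|^2\,\mathbb Ef_1^2+\Big(\Big(\sum_ig_i\Big)^2-|g|^2\Big)\mathbb E[f_1f_2].$$
Both expectations are bounded. ∎

### A.3 Proof of Theorem 2

Put $\lambda_*=(1+|\lambda|)/2<1$ if $\lambda<1$. Otherwise put $\lambda_*=\lambda+1$, and allow the constants in this proof to depend on $L$. If $|u_{j+1}|\le\lambda_*|u_j|+|X_j|$ for at most $L$ steps, then Young's convolution inequality gives
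$$\max_j|u_j|\le C\big(|u_1|+\max_j|X_j|\big),\qquad \sum_ju_j^2\le C\Big(u_1^2+\sum_jX_j^2\Big).\tag{10}$$

Let $t=c\epsilon$ with $c$ small, and condition on data with $|\delta_1|\le t$. We may assume $dt^2\ge C_1L$ for a large constant $C_1$, since otherwise the claimed bound exceeds one. It suffices to prove the inequalities with $O(t)$ in place of $\epsilon$.

*Forward pass.* By Lemma 2(1), outside an event of probability $Ce^{-cdt^2/L}$, we have $\sum_l\zeta_l^2\le t^2$, and all partial sums of $\xi_l$ and $\eta_l$ are at most $t$ in absolute value. Work on this good event.

While $|\delta_l|\le c$, equation (5) gives $|\delta_{l+1}|\le\lambda_*|\delta_l|+\zeta_l+C/d$. Induction and (10) therefore yield
$$\max_{l\le L+1}|\delta_l|\le Ct,\qquad \sum_{l\le L}(\Delta_l^2+1/d)\le Ct^2 .$$
The sum of $\delta_l$ over any interval is $O(t)$. For $\lambda<1$ this follows by summing (5). For $\lambda\ge1$ it is immediate, because constants may depend on $L$. Hence (6) gives $\Pi_l=1+O(t)$ for all $l$.

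*Backward pass.* Condition on $\mathcal F_L$. If $N_L=0$ there is nothing to prove, so rescale to $N_L=1$. Put
$$K=1+\max_{0\le j\le L,\ |b|\le1}P_j(b)\le C.$$
Outside another event of probability $Ce^{-cdt^2/L}$, we have $\sum_j\alpha_j^2\le t^2$, and all partial sums of the noise sequence $\min(N_{j+1},K)\,\omega_j/\Pi_j$ are at most $t$ in absolute value.

Suppose inductively that $N_i\le K$ for all $i>l$. Let $\tilde A_j=A_j-\lambda^{L-j}a$, so that $\tilde A_L=0$. For $l\le j<L$, equations (6) and (7) give
$$|\tilde A_j|\le\lambda_*|\tilde A_{j+1}|+C\Delta_j+\sqrt K\,|\alpha_j| .$$
By (10), $\sum_{j\ge l}\tilde A_j^2\le Ct^2$. The triangle inequality in $\ell^2$ then gives
$$\sum_{j=l}^{L-1}A_{j+1}^2=a^2\sum_{i=0}^{L-l-1}\lambda^{2i}+O(t).$$
Substituting in (9), we obtain $N_l=P_{L-l}(a)+O(t)$, with a constant independent of $l$. For small $t$ this is at most $K$, which closes the induction. ∎

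### A.4 Proof of Theorem 3

Let $\tau=L/d$. In both parts, $\tau$ is bounded below and $\log L=o(d)$. By Lemma 2(2), (5) and (10),
$$\max_j\Delta_j\to0,\qquad \max_j(|\alpha_j|+|\omega_j|)\to0,\qquad \sum_j\Delta_j^2=O_P(\tau).$$
Thus remainders of size $O(\Delta_j^3+\Delta_j/d)$ sum to $o_P(\tau)$. Rescale to $N_L=1$.

*The top layers.* For each fixed $j$, induction in (7) gives
$$A_{L-j}=\lambda^ja+o_P(1),\qquad N_{L-j}=P_j(a)+o_P(1).$$
By a diagonal argument, this holds uniformly over $j\le k$ for some deterministic $k\to\infty$ with $k=o(d)$. Put $L'=L-k$.

The functions $P_j$ are bounded below by a positive constant and converge uniformly as $j\to\infty$. It follows that $a_{L'}\to0$ and that, uniformly in $s$,
$$X(s)=\sum_{l(s)\le j<L'}\log r_j+o_P(1),\qquad r_j=N_j/N_{j+1}.$$
The positivity of $r_j$ is checked below. In the rest of this proof, sums run over $l(s)\le j<L'$, and $\simeq$ means equality up to $o_P(\tau)$, uniformly in $s$.

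*The forward contribution.* Square (5) and sum. The cross term is negligible by Lemma 2(3). So (3) and Lemma 2(4) give
$$(1-\lambda^2)\sum\delta_j^2\simeq\sum\xi_j^2\simeq\sigma^2\tau s,$$
that is, $\sum\delta_j^2\simeq v\tau s$. Since $\mathcal V(\phi'^2)=\nu-2\rho^2$, the same lemma gives
$$\sum(\rho\delta_j+\eta_j)^2\simeq(\rho^2v+\nu-2\rho^2)\tau s .$$

We have $m_\psi'(1)=\rho+\beta\lambda=\beta$. Hence (4), applied to $\psi$, reads
$$\langle\phi'^2\rangle_j-1=\beta(\delta_j-\delta_{j+1})+\xi_j(\psi)+m_\psi''(1)\Big(\frac{\delta_j^2}2-\frac1d\Big)+O(\Delta_j^3+\Delta_j/d).$$
The first term on the right telescopes. Also, by the definition of $\chi_j$,
$$\log\chi_j=\langle\phi'^2\rangle_j-1+\frac{1-\kappa}d-\frac12(\rho\delta_j+\eta_j)^2+O(\Delta_j^3+\Delta_j/d).$$
Therefore
$$\sum\log\chi_j\simeq\sum\xi_j(\psi)+\tau s\Big[\Big(\frac v2-1\Big)(m_\psi''(1)-\rho^2)+1-\kappa-\frac\nu2\Big].\tag{11}$$

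*The backward contribution.* By (7),
$$r_j=1+O(\Delta_j+a_{j+1}^2+|\omega_j|),\qquad a_j=(\lambda_ja_{j+1}+\alpha_j)/\sqrt{r_j}.$$
So w.h.p., as long as $|a_{j+1}|\le c$, we have $r_j\ge1/2$ and $|a_j|\le\lambda_*|a_{j+1}|+2|\alpha_j|$. Starting from $a_{L'}\to0$, induction and (10) give
$$\max_{j\le L'}|a_j|\to0,\qquad \sum_{j\le L'}a_j^2=O_P(\tau),\qquad \max_{j<L'}|r_j-1|\to0 .$$

It follows that $a_j^2=(\lambda a_{j+1}+\alpha_j)^2+o_P(1)(a_{j+1}^2+\alpha_j^2)$, uniformly in $j$. Summing and using (8) and Lemma 2(3)–(4), we get
$$\sum a_{j+1}^2\simeq\Big(1+\frac{2\rho}{1-\lambda^2}\Big)\tau s .$$
Similarly,
$$\log(r_j/\chi_j)=(\kappa-1)a_{j+1}^2+\omega_j/\chi_j-\omega_j^2/2+o_P(1)(a_{j+1}^2+\omega_j^2).$$
By Lemma 2(3), $\omega_j/\chi_j$ may be replaced by $\omega_j$ in the sum. Moreover $\sum\omega_j^2\simeq2\nu\tau s$. Adding (11) yields
$$X(s)\simeq\mu\tau s+\sum\xi_j(\psi)+\sum\omega_j .$$

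The last two sums are $O_P(\sqrt\tau)$, and $\log P_j(a)$ is bounded. This proves part 2.

For part 1, concatenate the increments in the order
$$\xi_1(\psi),\dots,\xi_{L'-1}(\psi),\ \omega_{L'-1},\dots,\omega_1 .$$
Since $\mathcal F_L\subset\mathcal B_j$, they form a single martingale difference array. Their conditional variances, multiplied by $d$, tend uniformly to $\mathcal V(\psi)$ in the first block and to $2\nu$ in the second. Their fourth moments sum to $O(1/d)$.

By the functional central limit theorem, the two blocks converge jointly to independent Brownian motions. Summing the first block in reverse order again gives a Brownian motion. The total variance per unit of $s$ is $(\mathcal V(\psi)+2\nu)\tau_0=\Sigma^2\tau_0$. ∎

### A.5 Proof of Theorem 1

Here $\delta_1=0$. For $\lambda\ge1$, define
$$Z_l=\sum_{j<l}\lambda^{l-1-j}\xi_j,\qquad w_l=\begin{cases}\lambda^l/\sqrt d,&\lambda>1,\\ \sqrt{L/d},&\lambda=1,\end{cases}\qquad Y=\max_{l\le L+1}\frac{|Z_l|}{w_l}.$$
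The sequence $Z_l/w_l$ is a martingale with bounded second moments, so $\mathbb EY^2\le C$ by Doob's inequality.

In classes I and II, put $S=\sum_{l\le L}w_l$. Then $S\asymp\lambda^L/\sqrt d$ in class I and $S=L^{3/2}/\sqrt d$ in class II. For homogeneous $\phi$ in class III, put $S=\sqrt{L/d}$. In these three cases, condition (c) says exactly that $S\to0$.

**Lemma 5.** *In these three cases, let $T\ge1$ and $TS\le c$. On $\{Y\le T\}$,*
$$|\delta_l-Z_l|\le CT^2Sw_l\le Tw_l\qquad(l\le L+1).$$

*Proof.* Assume the bound for all $j<l$. Then $|\delta_j|\le2Tw_j\le2TS\le1/2$.

In classes I and II, use (5) together with $1/d\le w_j^2$ and $\lambda^{l-j}w_j=w_l$. This gives
$$|\delta_l-Z_l|\le CT^2\sum_{j<l}\lambda^{l-1-j}w_j^2\le CT^2Sw_l .$$
For homogeneous $\phi$ we have $m_{\phi^2}(q)=q$. So (4) gives the stronger bound $|\delta_l-Z_l|\le CL/d^2$. ∎

For homogeneous $\phi$ we also have $m_{\phi'^2}\equiv1$. Hence, whenever $|\delta_l|\le1/2$,
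$$\chi_l=1+\eta_l+O(1/d).\tag{12}$$

**(a) implies (b).** This follows from $G_l=dq_lN_l$.

**(c) implies (a).** In class V, both norms are almost surely preserved exactly.

In class IV, Lemma 2(2), (5) and (10) give $\max_l|\delta_l|\to0$. When $q_l>0$, the matrix $D_l$ is almost surely orthogonal. So w.h.p. $N_l=|g|^2$ for all $l$.

In class III with $\lambda<1$, apply Theorem 2 and Lemma 4, noting that $P_j(a)\to1$ uniformly in $j$ as $a\to0$.

In the remaining three cases, $S\to0$. Lemma 5 gives $\max_l|\delta_l|\to0$. Lemma 4 then gives $N_L/|g|^2\to1$ and $a=O_P(d^{-1/2})$. Rescale to $N_L=1$. We claim that $\max_l|\log\Pi_l|\to0$, and that there is a random variable $Q\to0$ such that, w.h.p., for every $l$,
$$\max_{i>l}N_i\le2\quad\Longrightarrow\quad\sum_{k>l}A_k^2\le Q.\tag{13}$$

*Classes I and II.* We have $\sum_l\Delta_l=O_P(S)$, by Lemma 5 and because $L/\sqrt d\le S$. So (6) gives the claim about $\Pi_l$. It also shows that, w.h.p., every product of $m$ consecutive factors $|\lambda_j|$ is at most $2\lambda^m$.

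Under the hypothesis of (13), iterating (7) gives $|A_k|\le3\lambda^{-k}M$ for $k>l$, where
$$M=\lambda^L|a|+\sum_{j<L}\lambda^j|\alpha_j|=O_P\Big(d^{-1/2}\sum_{j\le L}\lambda^j\Big).$$
Take $Q=9M^2\sum_{k\le L}\lambda^{-2k}$, which is $O_P(S^2)$ in both classes.

*Homogeneous $\phi$.* The claim about $\Pi_l$ follows from (12) and Lemma 2. Almost surely $D_lh_l=x_{l+1}$, so $\langle y_l,h_l\rangle=\langle y_{l+1},h_{l+1}\rangle$. Thus $A_l^2=a^2q_L/q_l$, and we can take $Q=\sum_lA_l^2=O_P(L/d)$.

This proves the claim. Since $L=o(d)$, the partial sums of the noise sequence $\min(N_{j+1},2)\,\omega_j/\max(\Pi_j,1/2)$ tend to zero uniformly. By (9) and (13), the hypothesis $\max_{i>l}N_i\le2$ therefore implies $N_l=1+o_P(1)$, with an error bound independent of $l$. Downward induction proves (a).

**(b) implies (c).** We no longer assume that $g$ is generic. Suppose that (b) holds and (c) fails. Pass to a subsequence on which the quantity required by (c) to tend to zero is bounded below.

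We may truncate the network to its first $n<L$ layers. Indeed, if the upper weights are counted as data, then the error signal $W_{n+1}^Ty_{n+1}$ satisfies Assumption 3. The gradients $G_1,\dots,G_n$ are unchanged, so (b) persists. We keep writing $L$ for the truncated depth. By (b), $N_L>0$ w.h.p.

*Class III with $\lambda<1$.* Truncate to $L=\lfloor\epsilon d\rfloor$ for a small $\epsilon>0$. By Theorem 3,
$$\log(G_1/G_{l(1/2)})=X(1)-X(1/2)+o_P(1)$$
converges in law to a Gaussian of variance $\epsilon\Sigma^2/2\ge\epsilon\nu>0$. This contradicts (b).

*Classes I and II, and homogeneous class III.* For any small $\epsilon>0$, truncate at the first depth for which $S\ge\epsilon$. Then $\epsilon\le S\le C\epsilon$ and $L\to\infty$. Let $T\ge1$ satisfy $\mathbb P\{Y>T\}\le1/2$ for all $d$. We will fix $T$ first, and then $\epsilon$ so small that $TS\le c$.

Proposition 1 gives $\kappa>1$. On $\{Y\le T\}$, Lemma 5 and (6) thus give $\kappa_l\ge\chi_l$ for all $l$, outside an event of vanishing probability. So the alignment term in (7) is nonnegative, whatever the error signal. Using $\log q_L\le\delta_L$, we get
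$$\log(G_1/G_L)\ge\sum_{l<L}\log(\chi_l+\omega_l)-\delta_L .\tag{14}$$
We will deduce that, on $\{Y\le T\}$,
$$\log(G_1/G_L)\ge\Xi-CT^2S^2-o_P(1)\tag{15}$$
for a random variable $\Xi$ satisfying
$$\mathbb E\Xi=0,\qquad \mathbb E\Xi^2\ge cS^2,\qquad \mathbb E\Xi^4\le CS^4,\tag{16}$$
with constants independent of $T$ and $\epsilon$.

In classes I and II, $L=o(\sqrt d)$, so $\sum_{l<L}(\zeta_l+|\omega_l|+1/d)\to0$. Also $\sum_{l\le L}\delta_l^2\le4T^2S^2$ on $\{Y\le T\}$. By (6) and Lemma 5, inequality (14) gives (15) with
$$\Xi=\rho\sum_{l<L}Z_l-Z_L=\sum_{j<L}b_j\xi_j,$$
where
$$b_j=\begin{cases}\Big(\dfrac\rho{\lambda-1}-1\Big)\lambda^{L-1-j}-\dfrac\rho{\lambda-1},&\lambda>1,\\[2mm] \rho(L-1-j)-1,&\lambda=1.\end{cases}$$
Since $\rho>\lambda-1$ by Proposition 1, we have $\sum_jb_j^2\asymp dS^2$ in both cases.

With probability at least $1/2$, we have $|\delta_j|\le2TS$, which is small. So (3) gives $\mathbb E\xi_j^2\ge\sigma^2/(4d)$. Moreover $\mathbb Ee^{t\Xi}\le e^{Ct^2S^2}$. These facts prove (16).

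For homogeneous $\phi$, Lemma 2(1) gives $\sum_{l<L}(\eta_l^2+\omega_l^2+1/d)\le CS^2$ w.h.p. By (12) and Lemma 5, inequality (14) gives (15) with
$$\Xi=\sum_{l<L}\xi_l(\phi'^2-\phi^2)+\sum_{l<L}\omega_l .$$
The two sums are orthogonal, since the second is centered given $\mathcal F_L$. Each has fourth moment $O(S^4)$. Because $\nu>0$, the function $\phi'^2-\phi^2=(1-t^2)\phi'^2$ is not even, so $\mathcal V(\phi'^2-\phi^2)>0$. Now (3) gives (16) as before.

By Hölder's inequality and (16),
$$\mathbb E\Xi_+=\tfrac12\mathbb E|\Xi|\ge\tfrac12(\mathbb E\Xi^2)^{3/2}(\mathbb E\Xi^4)^{-1/2}\ge cS .$$
The Paley–Zygmund inequality then gives $\mathbb P\{\Xi\ge c_1S\}\ge2p$, where $c_1,p>0$ depend only on $\phi$. Choose $T$ with $\mathbb P\{Y>T\}\le p$. Then choose $\epsilon$ so small that $CT^2S\le c_1/2$, with $C$ as in (15). We obtain
$$\liminf_{d\to\infty}\mathbb P\{\log(G_1/G_L)\ge c_1\epsilon/4\}\ge p,$$
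which contradicts (b).

*Class IV.* Here $L\ge e^{\epsilon d}$ for some $\epsilon\in(0,1)$. By (b), all $q_l$ with $l\le L$ are positive w.h.p. Then every $D_l$ is orthogonal and $G_l/G_1=q_l$. So $\max_{l\le L}|\delta_l|\to0$.

Put $F(\theta)=|\phi(\sqrt d\,\theta)|/\sqrt d$. The Lipschitz property gives $|\sqrt{q_{l+1}}-F(\theta_l)|\le C|\sqrt{q_l}-1|$. Hence
$$\max_{l<L}|F(\theta_l)-1|\to0.\tag{17}$$

Since $\sigma>0$, the functions $1,t^2,\phi^2$ are linearly independent on some bounded interval. So there is a function $r$ with
$$|r|\le\epsilon/2,\qquad \mathbb Er=\mathbb E[z^2r]=0,\qquad \mathbb E[\phi^2r]\ne0 .$$
Let $u\in\mathbb R^d$ have independent coordinates, each with density $1+r$ relative to the Gaussian law. By the law of large numbers and the Lipschitz property,
$$|u|^2/d\to1,\qquad F(u/|u|)\to F_*=(1+\mathbb E[\phi^2r])^{1/2}\ne1 .$$
The density of $u$ relative to a standard Gaussian vector is at most $e^{\epsilon d/2}$. Therefore, for large $d$,
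$$\mathbb P\{|F(\theta_l)-1|\ge|F_*-1|/2\}\ge\tfrac12e^{-\epsilon d/2}.$$
These events are independent in $l$, and $L\ge e^{\epsilon d}$. So w.h.p. one of them occurs for some $l<L$, which contradicts (17).

Class V imposes no condition, so the proof is complete. ∎
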